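# Modern Hopfield Networks on Hidden Manifolds: Exact Capacity for ReLU Patterns, and a Manifold That Raises the Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the retrieval of a typical pattern by the exponential Hopfield model when the patterns come from a hidden manifold with a non-constant Lipschitz activation. The replica symmetric formula of Achilli et al. (2025), read as a min–max, is always a lower bound on the capacity. For ReLU it is exact at every temperature and aspect ratio, and the capacity increases strictly with the latent dimension. For any activation satisfying a generic moment condition, including tanh, it is exact outside a compact interval of aspect ratios. Both exactness and monotonicity can fail: for suitable smooth activations, a low-dimensional manifold has a capacity that exceeds the replica value, and the capacity of unstructured patterns, by an arbitrarily large factor.

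## 1 Introduction

The associative memory of Hopfield (1982) stores a number of random patterns proportional to its size $N$ (Amit et al., 1985). Higher-order interactions give polynomial capacity (Krotov and Hopfield, 2016), and exponential interactions give exponential capacity (Demircigil et al., 2017; Ramsauer et al., 2021). For the last of these models, the Modern Hopfield Network (MHN), Lucibello and Mézard (2024) located the retrieval transition of rotationally invariant patterns through a Random Energy Model (REM). Achilli et al. (2025) carried this approach over to the Hidden Manifold Model (HMM) of Goldt et al. (2020). They derived a formula for the capacity under a replica symmetric (RS) ansatz. Solving it numerically for three activations, they found that the capacity saturates at low temperature and drops when the latent dimension is reduced.

The quantity behind their formula is the free energy of a teacher–student perceptron. RS formulas are known for such models in the Bayes-optimal case (Barbier et al., 2019), and for perceptrons with concave potentials (Shcherbina and Tirozzi, 2003). Neither property holds here in general. The closest rigorous results are the recent Parisi-type formulas and upper bounds for non-concave perceptrons (OpenAI, 2026; Camilli et al., 2026). Chen and Mourrat (2026) review related results and discuss labelled patterns. These formulas optimize over a functional order parameter. They do not by themselves say when the RS value is correct, or how the capacity depends on the latent dimension.

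In this paper we address both questions for non-constant Lipschitz activations.

- The RS value never overestimates the capacity, and one scalar inequality guarantees that it is exact (Theorem 1).
- For ReLU this inequality holds in the whole phase diagram. Saturation and strict monotonicity in the latent dimension follow (Theorem 2).
- For generic activations the formula is exact at all sufficiently small and all sufficiently large aspect ratios (Theorem 3).
- For suitable smooth activations the formula is wrong by an arbitrarily large factor, and lowering the latent dimension *raises* the capacity (Theorem 4).

## 2 The Random Energy Model formalism

A REM is usually solved by a Legendre transform, which requires a convex rate function. We avoid this requirement by using a truncated mean, as in random coding bounds. Throughout, $P=\lceil e^{\alpha N}\rceil$ with $\alpha>0$, and "whp" means with probability tending to one as $N\to\infty$. The positive constants $c,C$ may change from line to line.

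**Lemma 1.** *Let $W_2,\dots,W_P\ge0$ be i.i.d. conditionally on some disorder, and let $Y$ be the conditional mean of $\min\{1,W_2\}$. If $Y\le e^{-\alpha'N}$ whp for some $\alpha'>\alpha$, then $\sum_\mu W_\mu\le e^{-cN}$ whp. If $Y\ge e^{-\alpha'N}$ whp for some $\alpha'<\alpha$, then $\sum_\mu W_\mu\ge e^{cN}$ whp.*

*Proof.* The sum $\sum_\mu\min\{1,W_\mu\}$ has conditional mean $(P-1)Y$ and conditional variance at most $(P-1)Y$. It is at most $\sum_\mu W_\mu$, with equality when it is below one. Apply the inequalities of Markov and Chebyshev. ∎

## 3 Modern Hopfield Networks

The energy and the patterns are

$$E(x)=-\frac1\lambda\log\sum_{\mu=1}^Pe^{\lambda x\cdot\xi^\mu}+\frac12\|x\|^2,\qquad \xi^\mu=\xi(z^\mu),\qquad \xi(z)=\sigma\big(Fz/\sqrt D\big).$$

Here $\lambda>0$, and $F\in\mathbb R^{N\times D}$ and the $z^\mu\in\mathbb R^D$ have independent standard Gaussian entries. We let $D/N\to\alpha_D\in(0,\infty)$ and write $\delta=1/\alpha_D$. **The activation $\sigma$ is always Lipschitz and non-constant.**

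### 3.1 The signal-to-noise argument

We say that $\xi^1$ is *retrieved* if $E$ has a local minimum $x$ with $\|x-\xi^1\|<1$ at which the softmax weight of $\xi^1$ exceeds $1/2$. The *capacity* equals $\alpha_1$ if retrieval holds whp for $\alpha<\alpha_1$ and fails whp for $\alpha>\alpha_1$. Define

$$Y_N=\mathbb E_z\min\big\{1,\;e^{\lambda(\xi^1\cdot\xi(z)-\|\xi^1\|^2)}\big\},\qquad z\sim\mathcal N(0,I_D).$$

**Lemma 2.** *If $Y_N\le e^{-\alpha'N}$ whp, retrieval holds whp for $\alpha<\alpha'$. If $Y_N\ge e^{-\alpha'N}$ whp, it fails whp for $\alpha>\alpha'$.*

*Proof.* Put $\Xi(x)=\sum_{\mu\ge2}e^{\lambda x\cdot(\xi^\mu-\xi^1)}$. The weight of $\xi^1$ is $1/(1+\Xi(x))$, and

$$E(x)=\tfrac12\|x-\xi^1\|^2-\tfrac12\|\xi^1\|^2-\lambda^{-1}\log(1+\Xi(x)).$$

Whp all patterns have norm at most $C\sqrt N$, so $\Xi$ varies by a factor $e^{O(\sqrt N)}$ on the unit ball around $\xi^1$. By Lemma 1, $\Xi$ is exponentially small on this ball in the first case, and the minimum of $E$ over the ball is then interior. In the second case $\Xi$ is exponentially large on the ball. ∎

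### 3.2 Patterns from the Hidden Manifold Model

Consider parameters $m\in\mathbb R$, $\rho>0$, $t\in[0,\lambda]$ and $V\in(0,\rho^2]$. Let $u^0,g,g'$ be independent standard Gaussians, and set

$$a=\sigma(u^0),\qquad r^2=\mathbb Ea^2,\qquad \tau^2=\rho^2-V,\qquad h=mu^0+\tau g,\qquad \ell=\log\mathbb E_{g'}e^{ta\sigma(h+\sqrt Vg')}.$$

The RS functional is

$$\Psi=tr^2-G_E-\alpha_DS,\qquad G_E=\mathbb E\,\ell,\qquad S=\tfrac12\Big(\log V+\frac{\rho^2}V-m^2-\rho^2\Big),$$

and the RS capacity is

$$\alpha_{\rm RS}(\lambda,\alpha_D)=\min_{m,\rho}\ \max_{t,V}\ \Psi. \tag{1}$$

With $q_d=m^2+\rho^2$ and $q_0=q_d-V$, the sum $G_E+\alpha_DS$ is the generating function $\zeta_{HMM}(t)$ of Achilli et al. (2025) after elimination of the conjugate parameters. Their threshold $\max_{t\le\lambda}[tr^2-\zeta_{HMM}(t)]$ is evaluated at a stationary point, and (1) specifies which one to take. Putting the maximum over $t$ outermost can only lower the value.

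Define

$$I=\tfrac12(m^2+\rho^2-1-\log\rho^2),\qquad J(x)=\tfrac12\Big(\log x+\frac1x-1\Big),\qquad K=\mathbb E\,a\sigma(mu^0+\rho g).$$

Then $S=J(V/\rho^2)-I$, and

$$J(x)\ge\max\Big\{0,\frac1{4x}-\frac12\Big\},\qquad \max_{t,V}\Psi\ge\alpha_DI,\qquad G_E\ge tK. \tag{2}$$

The second bound comes from $(t,V)=(0,\rho^2)$, and the third is Jensen's inequality. Both optimizations in (1) can therefore be restricted to compact sets, locally uniformly in $\alpha_D$. In particular they are attained, and $\alpha_{\rm RS}$ is continuous in $\alpha_D$. We call a point $(m,\rho,t,V)$ attaining both *optimal*.

Let $\langle\cdot\rangle$, $\operatorname{Var}$ and $\operatorname{Cov}$ refer to the density of $u$ proportional to $e^{ta\sigma(u)-(u-h)^2/2V}$. Put $n=\partial_h\ell$, $n'=\partial_h^2\ell$ and $\varepsilon=\mathbb E\,a\langle\sigma(u)\rangle$. Integration by parts gives

$$n=\frac{\langle u\rangle-h}V=ta\langle\sigma'(u)\rangle,\qquad n'=\frac{\operatorname{Var}(u)-V}{V^2}=\frac{ta}V\operatorname{Cov}(u,\sigma'(u)). \tag{3}$$

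Since $\partial_V\ell=\frac12(n'+n^2)$ at fixed $h$,

$$\begin{aligned}
\partial_t\Psi&=r^2-\varepsilon, & 2\,\partial_V\Psi&=\alpha_D\tau^2/V^2-\mathbb En^2,\\
\partial_m\Psi&=\alpha_Dm-\mathbb Eu^0n,\qquad & 2\,\partial_{\rho^2}\Psi&=\alpha_D(1-1/V)-\mathbb En'.
\end{aligned} \tag{4}$$

Every local maximum in $(t,V)$, including one on the boundary, thus satisfies

$$\tau^2=\delta V^2\,\mathbb En^2,\qquad t(\varepsilon-r^2)=\lambda\min\{0,\varepsilon-r^2\}. \tag{5}$$

Let $\Lambda=\operatorname{ess\,sup}\sigma'-\operatorname{ess\,inf}\sigma'$. We call a point *stable* if it satisfies (5) and

$$\Gamma:=\frac{\delta t^2\Lambda^2}4\,\mathbb E\big[a^2\operatorname{Var}(u)\big]<1.$$

By (3) and the Cauchy–Schwarz inequality,

$$\delta V^2\,\mathbb En'^2\le\Gamma. \tag{6}$$

**Theorem 1.** *Let $\lambda,\alpha_D>0$.*

*(a) Retrieval holds whp for every $\alpha<\alpha_{\rm RS}$.*

*(b) If $(m,\rho,t,V)$ is stable, retrieval fails whp for every $\alpha>\Psi(m,\rho,t,V)$.*

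The two parts are proved in Appendices A and B. We use them through the following consequence.

**Lemma 3.** *Suppose that some optimal point is stable.*

*(i) The capacity exists and equals $\alpha_{\rm RS}$. The point has $t>0$ and solves the saddle point equations $\partial_m\Psi=\partial_\rho\Psi=\partial_V\Psi=0$.*

*(ii) If $t<\lambda$, then $\alpha_{\rm RS}(\cdot,\alpha_D)$ is constant on $[\lambda,\infty)$.*

*(iii) If, at fixed $\lambda$, there is a stable optimal point with $S<0$ for every $\alpha_D$ in an interval, then the capacity is strictly increasing on that interval.*

*Proof.* Theorem 1 gives $\alpha_1=\alpha_{\rm RS}$. It also shows that, for all $\lambda$ and $\alpha_D$,

$$\alpha_{\rm RS}\le\Psi\quad\text{at every stable point.} \tag{7}$$

Differentiate (4) and use (3) and (5). The Hessian of $-\Psi$ in the direction $(\dot t,\dot V)$ is

$$\mathbb E\operatorname{Var}\Big(\dot t\,a\sigma(u)+\dot V\,\frac{nu}V\Big)+\frac{\dot V^2}2\Big(\frac{\alpha_D}{V^2}-\mathbb En'^2\Big),$$

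which is positive definite by (6). Hence $(t,V/\rho^2)$ is the only maximizer in a small compact neighbourhood of it in $[0,\lambda]\times(0,1]$.

Let $\Psi_{\rm loc}(m',\rho',\alpha_D')$ be the maximum over this neighbourhood at nearby parameters. Its maximizers converge to $(t,V/\rho^2)$, so they are local maxima and are stable. By (7), $\Psi_{\rm loc}(m',\rho',\alpha_D')\ge\alpha_{\rm RS}(\lambda,\alpha_D')$, with equality at $(m,\rho,\alpha_D)$. By the envelope theorem, $\Psi_{\rm loc}$ has gradient $(\partial_m\Psi,\partial_\rho\Psi,-S)$ there. The first two components must vanish.

If $t=0$, the saddle point equations give $m=0$ and $\rho=V=1$. Then $\varepsilon=(\mathbb Ea)^2<r^2$, contradicting (5). This proves (i).

In (ii) we have $\varepsilon=r^2$, so the point stays stable when $\lambda$ increases. Apply (7), and note that $\alpha_{\rm RS}$ is nondecreasing in $\lambda$.

In (iii), the third component of the gradient shows that $\alpha_{\rm RS}(\lambda,\alpha_D')<\alpha_{\rm RS}(\lambda,\alpha_D)$ for $\alpha_D'$ slightly below $\alpha_D$. The minimum over any compact subinterval is therefore attained only at its left endpoint. ∎

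### 3.3 Modern Hopfield Networks with ReLU patterns

**Theorem 2.** *Let $\sigma(u)=\max\{u,0\}$. For all $\lambda,\alpha_D>0$ the capacity equals $\alpha_{\rm RS}(\lambda,\alpha_D)$. It is strictly increasing in $\alpha_D$, and it is independent of $\lambda$ for $\lambda>4\alpha_D/(1+2\alpha_D)$.*

The idea is that a competing pattern only has to match the signal. This caps the effective inverse temperature $t$, however large $\lambda$ is.

We use the one-site GHS inequality of Ellis et al. (1976). If $U$ is even and $C^1$, grows superlinearly, and has $U'$ convex on $[0,\infty)$, then the mean of the density proportional to $e^{yu-U(u)}$ is concave in $y\ge0$. By smoothing $|u|$ to $\sqrt{u^2+\eta}$ and letting $\eta\to0$, this applies to $U(u)=u^2/2V-b|u|/2$ for $b\ge0$.

*Proof.* Here $r^2=1/2$ and $\Lambda=1$. Put $p=\langle\mathbf 1_{u>0}\rangle$ and $\beta=\mathbb Ea^2p$, so that $n=tap$.

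Take a minimizer $(m,\rho)$ in (1). The right derivative of $\max_{t,V}\Psi$ in $m$ is nonnegative. By Danskin's theorem it equals $\partial_m\Psi$ at some maximizer $(t,V)$. At that optimal point, (4) gives

$$\delta t\beta\le m. \tag{8}$$

If $t=0$ then $\Gamma=0$. Otherwise (5) gives $\varepsilon\le1/2$. Since $a\ge0$ and $\sigma(u)\ge u$,

$$\tfrac12\ge\mathbb E\,a\langle u\rangle=\mathbb E\,a(h+Vn)=\frac m2+tV\beta. \tag{9}$$

We next bound the variance. Fix $u^0>0$, and write $b=ta$ and $y=h+Vb/2$. The density of $u$ is proportional to $e^{yu/V-u^2/2V+b|u|/2}$, and $\langle u\rangle=y+Vb(p-\frac12)$. As a function of $y$, $p-\frac12$ is odd and increasing. By GHS it is concave on $[0,\infty)$.

Let $\bar p(y)=\mathbb E_g\,p(y+\tau g)$. Then $\bar p-\frac12$ has the same three properties, because its derivative is a convolution of symmetric unimodal functions and so is symmetric unimodal. The relevant argument is $y_0=ma+Vb/2$, which is at least $Vb/2$ by (8). Therefore $\bar p(y_0)\ge\frac12$ and

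$$\bar p'(y_0)\le\frac{\bar p(y_0)-1/2}{y_0}\le\frac{2\bar p(y_0)-1}{Vb}.$$

By (3), $\mathbb E_g\operatorname{Var}(u)=V+V^2b\,\bar p'(y_0)\le2V\bar p(y_0)$. Averaging over $u^0$ gives $\beta\ge1/4$ and $\mathbb Ea^2\operatorname{Var}(u)\le2V\beta$. Together with (8) and (9),

$$\Gamma\le\frac{(\delta t\beta)(tV\beta)}{2\beta}\le\frac{m(1-m)}{4\beta}\le\frac14.$$

Lemma 3(i) now gives exactness, together with $t>0$, $m=\delta t\beta$ and $1-1/V=\delta\,\mathbb En'$. Since $\sigma'$ is nondecreasing, $n'\ge0$, and so $V\ge1$. Consequently

$$2S=(\log V+1-V)+\tau^2(1/V-1)-m^2<0.$$

Finally, (9) gives $1\ge t\beta(\delta+2)$, so $t\le4/(\delta+2)$. Parts (ii) and (iii) of Lemma 3 conclude the proof. ∎

### 3.4 General activations

Call $\sigma$ *generic* if $\mathbb E[g\,\sigma(g)\sigma'(g)]\ne0$. This includes every nondecreasing activation with $\sigma(0)=0$, such as tanh. The condition says that $\partial_mK\ne0$ at $(m,\rho)=(1,0)$, where $K=r^2$. Hence $K>r^2$ at some point with $\rho>0$. Since $K(0,1)<r^2$, the constant

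$$c_\sigma=\min\{I(m,\rho):K(m,\rho)\ge r^2\}$$

is positive and finite.

**Theorem 3.** *Let $\sigma$ be generic. There are $0<\alpha_-\le\alpha_+<\infty$, depending only on $\sigma$, such that the capacity equals $\alpha_{\rm RS}$ for every $\lambda>0$ and every $\alpha_D\notin[\alpha_-,\alpha_+]$. In the region $\alpha_D<\min\{\alpha_-,\lambda^2\}$, the capacity is independent of $\lambda$ and strictly increasing in $\alpha_D$, and $\alpha_1/\alpha_D\to c_\sigma$ as $\alpha_D\to0$.*

On a thin manifold the network thus stores about $e^{c_\sigma D}$ patterns.

*Proof.* By (3), $\operatorname{Var}(u)\le V+CVt|a|\sqrt{\operatorname{Var}(u)}$. For bounded $\rho$ this gives

$$\Gamma\le C\delta t^2(1+t^2). \tag{10}$$

We also use the Gibbs principle: for every law $\nu$ on $\mathbb R$,

$$\ell\ge ta\int\sigma\,d\nu-\mathrm{KL}\big(\nu\,\|\,\mathcal N(h,V)\big). \tag{11}$$

*Small $\alpha_D$.* By (2), $\alpha_DI\le\alpha_{\rm RS}\le c_\sigma\alpha_D$ at every optimal point, so $(m,\rho)$ stays in a compact set. Take any sequence of optimal points with $\alpha_D\to0$ and arbitrary values of $\lambda$. We claim that $t=o(\sqrt{\alpha_D})$. This is trivial if $\lambda=o(\sqrt{\alpha_D})$. Passing to a subsequence, we may therefore assume that $\lambda\ge c\sqrt{\alpha_D}$ and that $(m,\rho)$ converges.

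At $V=\rho^2$, Gaussian concentration gives $G_E\le tK+Ct^2$. Use the trial values $V=\rho^2$ and $t=\eta\sqrt{\alpha_D}$ in the inner maximum, with $\eta$ small and fixed. This gives

$$\frac{r^2-K}{\sqrt{\alpha_D}}\le\frac{c_\sigma-I}\eta+C\eta.$$

The limit point thus has $K\ge r^2$, which forces $I\to c_\sigma$. Letting $\eta\to0$ yields

$$(r^2-K)_+=o(\sqrt{\alpha_D}). \tag{12}$$

Let $\tilde u=h+\sqrt Vg'$. The law of $(u^0,\tilde u)$ depends only on $(m,\rho)$ and has a positive density. Choose $\varphi\in C_c^\infty(\mathbb R^2)$ with $\mathbb E[a\sigma'(\tilde u)\varphi(u^0,\tilde u)]>0$ at the limit point. In (11), let $\nu$ be the law of $\tilde u+\theta\varphi(u^0,\tilde u)$ given $(u^0,h)$, for small $\theta>0$. A change of variables and an integration by parts show that its relative entropy is

$$\mathbb E_{g'}\Big[\frac{\theta^2\varphi^2}{2V}+\theta\partial_2\varphi-\log(1+\theta\partial_2\varphi)\Big]\le\frac{C\theta^2}V.$$

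Hence $G_E\ge t(K+c\theta)-C\theta^2/V$. At the optimal point,

$$0\le\Psi-\alpha_DI\le t(r^2-K-c\theta)+C\theta^2/V-\alpha_DJ(V/\rho^2).$$

Take $\theta=\eta\sqrt{\alpha_D}$ with $\eta$ small. By (2), the last two terms sum to at most $C\eta^2\alpha_D$. Then (12) gives $t\le C\eta\sqrt{\alpha_D}$ eventually, which proves the claim.

Now (10) gives $\Gamma\to0$, uniformly in $\lambda$. When $\lambda\ge\sqrt{\alpha_D}$ we also have $t<\lambda$ eventually, and $\tau^2\le C\delta t^2\to0$ by (5). Hence $S\to-c_\sigma<0$ and $\alpha_{\rm RS}/\alpha_D\to c_\sigma$. Lemma 3 gives all the statements for small $\alpha_D$.

*Large $\alpha_D$.* With positive probability $a$ is nonzero and lies strictly between $\inf\sigma$ and $\sup\sigma$. There are therefore points $u_+,u_-$ with $\mathbb E\,a\sigma(u_{\operatorname{sign}a})>r^2$. Use $\nu=\mathcal N(u_{\operatorname{sign}a},\eta^2V)$ in (11), with $\eta$ small and fixed. On the box $|m|\le1$, $\frac12\le\rho\le2$, this gives $G_E\ge t(r^2+c)-C/V$. For large $\alpha_D$, (2) then implies

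$$\Psi\le\alpha_DI-ct+C.$$

Taking $(m,\rho)=(0,1)$ shows that $\alpha_{\rm RS}\le C$. Optimal points thus have $I\le C/\alpha_D$ and lie in the box. Since $\Psi\ge\alpha_DI$ at these points, $t\le C$. By (10), $\Gamma\le C\delta<1$. ∎

## 4 A manifold that raises the capacity

A memory can be destroyed by a rare pattern with a few very large coordinates. A manifold with too few degrees of freedom may contain no such pattern. The RS ansatz can miss this effect.

**Theorem 4.** *For every $\eta>0$ there are a bounded, smooth, Lipschitz activation $\sigma$ and an aspect ratio $\alpha_D^*<\eta$ such that, for all $\lambda\ge1/2$:*

*(a) at $\alpha_D^*$, retrieval holds whp for every $\alpha<1/40$;*

*(b) at every $\alpha_D\ge1$, and also for patterns with i.i.d. coordinates $\sigma(g)$, retrieval fails whp for every $\alpha>\eta$;*

*(c) $\alpha_{\rm RS}(\lambda,\alpha_D^*)\le\eta$.*

*Proof.* Fix a smooth $\chi$ with $\mathbf 1_{[-1/2,1/2]}\le\chi\le\mathbf 1_{[-1,1]}$. Set

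$$\sigma(u)=s(u)+M\chi\Big(\frac{u-1}\kappa\Big),\qquad s(u)=\sin^2(\omega u),\qquad \kappa=M^{-5},\qquad \alpha_D^*=M^{-2}.$$

We take $M$ large in terms of $\eta$, and then $\omega$ large. Then $\sigma\ge0$, $r^2<1/2$ and $\mathbb P(a\ge1/2)\ge2/5$. Write $u(z)=Fz/\sqrt D$.

*(a)* We first show that whp no $z$ has $2D$ coordinates with $|u_i(z)-1|\le\kappa$. Suppose that this happens on a set $T$ of size $2D$. Then the unit vector $\mathbf 1/\sqrt{2D}\in\mathbb R^T$ is within $\kappa$ of the range of $F_T$, a uniformly random subspace of dimension $D$. The squared distance has law $\mathrm{Beta}(D/2,D/2)$, so this has probability at most $(2\kappa)^D$ by a Chernoff bound. There are at most $(4M^4)^D$ sets $T$, and $(8/M)^D\to0$.

Whp at most $\kappa N$ coordinates of $u(z^1)$ lie within $\kappa$ of $1$. Hence, simultaneously for all $z$,

$$\xi^1\cdot\xi(z)\le\sum_iX_i(z)+2DM+M(M+1)\kappa N\le\sum_iX_i(z)+\frac{3N}M,$$

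where $X_i(z)=s(u_i(z^1))\,s(u_i(z))$.

Let $\rho\sqrt D$ be the norm of the part of $z$ orthogonal to $z^1$. Choose $\rho_0>0$, depending only on $M$, with $\mathbb P_z(\rho<\rho_0)\le e^{-N}$. Fix $z^1$ and $z$ with $\|z^1\|^2\ge D/2$ and $\rho\ge\rho_0$. Over the randomness of $F$, the $X_i(z)$ are i.i.d. in $[0,1]$. Their mean is $1/4+o_\omega(1)$ uniformly, since a Gaussian $u$ of variance $\rho^2$ has $|\mathbb Es(u)-\frac12|\le e^{-2\omega^2\rho^2}$. Hoeffding's lemma gives

$$\log\mathbb E_Fe^{X_i/2}\le\tfrac18+\tfrac1{32}+o_\omega(1).$$

Also $\|\xi^1\|^2\ge N(3/8-o_\omega(1))$ whp. Use $\min\{1,e^{\lambda x}\}\le e^{x/2}$ and Markov's inequality. Whp,

$$Y_N\le e^{-N}+\exp N\Big(-\frac1{32}+\frac3{2M}+o_\omega(1)\Big)\le e^{-N/40}.$$

Lemma 2 applies.

*(b)* Let $k=\lceil2N/M\rceil$. Whp the first $3k$ coordinates contain a set $T$ of size $k$ on which $\xi_i^1\ge1/2$. If $|u_i(z)-1|\le\kappa/2$ on $T$, then $\xi^1\cdot\xi(z)\ge kM/2\ge N\ge\|\xi^1\|^2$.

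Given $F$, the first $3k$ coordinates of $u(z)$ have a Wishart covariance matrix with aspect ratio at most $7/M$. Its spectrum lies in $[1/2,2]$ whp, and so does that of its restriction to $T$. The density of $u_T(z)$ is therefore at least $e^{-6k}$ on $[0,2]^T$. This gives

$$Y_N\ge(e^{-6}\kappa)^k\ge e^{-\eta N}.$$

For i.i.d. coordinates the covariance is the identity, and both this bound and Lemma 2 hold unchanged.

*(c)* Take $(m,\rho)=(0,1)$. Then $h\sim\mathcal N(0,1-V)$ is independent of $a$, and

$$\Psi\le t/2-G_E-\alpha_D^*J(V),\qquad \ell\ge0.$$

If $t\le\eta$, this is at most $\eta$. If $V\le\alpha_D^*/2t$, it is at most $\alpha_D^*/2$ by (2).

It remains to treat $t>\eta$ and $1/(2V)<tM^2$. Consider the event $|h-1|\le1/(4\sqrt M)$ if $V\le1/2$, and the event $|h|\le1$ otherwise. It has probability at least $c/\sqrt M$. On this event, $(u-h)^2/2V\le tM/4$ whenever $|u-1|\le\kappa/2$. If also $a\ge1/2$, then

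$$\ell\ge\frac{tM}2-\frac{tM}4-\log\frac3\kappa\ge\frac{tM}8.$$

Thus $G_E\ge ct\sqrt M\ge t/2$, and $\Psi\le0$. ∎

## 5 Conclusions

For ReLU patterns we have proved the picture proposed by Achilli et al. (2025) in the whole phase diagram. The capacity is given by a solution of their saddle point equations, it saturates at a finite $\lambda$, and it decreases when the manifold is made thinner. The same picture holds for every generic Lipschitz activation on sufficiently thin manifolds. It is not a general property of manifold data, since a low latent dimension can also protect memories from competitors of large norm.

Some questions remain. For tanh we have not proved exactness in the intermediate interval of Theorem 3, although it would suffice to verify $\Gamma<1$ at an optimal point. We have not shown that the saddle point equations have a unique solution. Our results concern a typical pattern, and do not give the threshold for retrieving all patterns at once.

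## Appendix A. Upper bound on the noise for HMM patterns

### A.1 A replica symmetric bound

For bounded potentials, bounds of the following type appear in OpenAI (2026) and Camilli et al. (2026). We need unbounded, site-dependent potentials, so we give a short proof. It uses the contact point argument of Mourrat (2021) and two identities of Ghirlanda and Guerra (1998). We write $dw$ for the uniform probability measure on a unit sphere.

**Lemma 4.** *Let $A$ be an $N\times d$ standard Gaussian matrix with $d/N\to\alpha_D$. Let $v_i:\mathbb R\to\mathbb R$ be $L_i$-Lipschitz, with $\sum_iL_i^2\le BN$. For fixed $q\in[0,1)$ and $\eta>0$, whp*

$$\frac1N\log\int e^{\sum_iv_i((Aw)_i)}dw\le\alpha_DJ(1-q)+\frac1N\sum_i\mathbb E_g\log\mathbb E_{g'}e^{v_i(\sqrt q\,g+\sqrt{1-q}\,g')}+\eta,$$

*uniformly over such $v_i$.*

*Proof.* The left side has variance at most $B/N$, so it suffices to bound its mean. No estimate below involves higher derivatives of the $v_i$, so we may assume that they are smooth. With independent standard Gaussian vectors $g,g'\in\mathbb R^N$ and $\zeta\in\mathbb R^d$, set

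$$\mathcal H=\sum_iv_i\Big(\sqrt s\,(Aw)_i+\sqrt{1-s}\,\big(\sqrt q\,g_i+\sqrt{1-q}\,g_i'\big)\Big)+y\sqrt N\,\zeta\cdot w,$$

$$\Phi(s,y)=\frac1N\,\mathbb E\log\int\mathbb E_{g'}e^{\mathcal H}\,dw.$$

In this proof $\langle\cdot\rangle$ is the Gibbs average over replicas of $(w,g')$. Let $\mathbf v$ be the vector of the $v_i'$ at the arguments above. Put $Q_{jl}=w^j\cdot w^l$ and $\hat Q_{jl}=\mathbf v^j\cdot\mathbf v^l/N$, so that $|\hat Q_{jl}|\le B$. Write $\bar Q=\mathbb E\langle Q_{12}\rangle$. Gaussian integration by parts, in which the $v_i''$ terms cancel, gives

$$\partial_s\Phi=-\tfrac12\mathbb E\langle(Q_{12}-q)\hat Q_{12}\rangle,\qquad \partial_y\Phi=y(1-\bar Q).$$

Define

$$\Upsilon(s)=\max_{y\in\mathbb R}\big[\Phi(s,y)-\tfrac12(1-q)y^2+\eta y\big].$$

Since $\Phi$ is even and $\sqrt{d/N}$-Lipschitz in $y$, any maximizer $y_s$ lies in $[0,C]$. Stationarity gives $y_s(\bar Q-q)=\eta$. Hence $\bar Q\ge q$ and $y_s\ge\eta$. Maximality also gives

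$$\Phi(s,y_s+x)-\Phi(s,y_s)-x\,\partial_y\Phi(s,y_s)\le x^2/2. \tag{13}$$

We work at $(s,y_s)$ and put $U=\zeta\cdot w/\sqrt N$. By (13), $N\,\mathbb E\langle(U-\langle U\rangle)^2\rangle=\partial_y^2\Phi\le1$. The random free energy is convex in $y$, has derivative $\langle U\rangle$, and has variance at most $C/N$. Comparing difference quotients of step $x$ and using (13),

$$\mathbb E|\langle U\rangle-\mathbb E\langle U\rangle|\le x+\frac C{x\sqrt N}.$$

Therefore $\mathbb E\langle|U-\mathbb E\langle U\rangle|\rangle\le CN^{-1/4}$.

For a bounded function $f$ of $k$ replicas that does not involve $\zeta$, integration by parts gives

$$\mathbb E\langle fU^1\rangle=y_s\,\mathbb E\Big\langle f\Big(\sum_{l\le k}Q_{1l}-kQ_{1,k+1}\Big)\Big\rangle.$$

Apply this to $f=\hat Q_{12}$ with $k=2$, and to $f=\hat Q_{23}$ with $k=3$. Write

$$T_0=\bar Q\,\mathbb E\langle\hat Q_{12}\rangle,\quad T_1=\mathbb E\langle\hat Q_{12}Q_{12}\rangle,\quad T_2=\mathbb E\langle\hat Q_{12}Q_{13}\rangle,\quad T_3=\mathbb E\langle\hat Q_{12}Q_{34}\rangle.$$

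Concentration of $U$ yields $2T_2=T_0+T_1+o(1)$ and $3T_3=T_0+2T_2+o(1)$. Hence

$$0\le\frac1N\mathbb E\big\|\langle w\otimes\mathbf v\rangle-\langle w\rangle\otimes\langle\mathbf v\rangle\big\|^2=T_1-2T_2+T_3=\frac{T_1-T_0}3+o(1).$$

Since $\bar Q\ge q$ and $\langle\hat Q_{12}\rangle\ge0$, we get $\partial_s\Phi(s,y_s)\le o(1)$ uniformly in $s$. The function $\Upsilon$ is Lipschitz and has this derivative almost everywhere. So $\Phi(1,0)\le\Upsilon(1)\le\Upsilon(0)+o(1)$.

At $s=0$, $\Phi$ is the sum over sites in the statement plus a spherical term. By Laplace's method the latter converges, locally uniformly in $y$, to

$$\max_{|x|<1}\Big[\sqrt{\alpha_D}\,xy+\frac{\alpha_D}2\log(1-x^2)\Big].$$

Subtract $\frac12(1-q)y^2$ and maximize over $y$, then over $x$. The maximum is at $x^2=q$ and equals $\alpha_DJ(1-q)$. The term $\eta y$ adds at most $C\eta$, and $\eta$ is arbitrary. ∎

### A.2 Proof of Theorem 1(a)

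Let $\hat z=z^1/\|z^1\|$ and $d=D-1$. Write $z=\sqrt D(m\hat z+\rho w)$, with $w$ a unit vector orthogonal to $\hat z$. For Gaussian $z$, the direction $w$ is uniform and independent of $(m,\rho)$. The pair $(m,\rho)$ obeys a large deviation principle with speed $D$ and rate $I$.

The vector $(u_i^0)=F\hat z$ and the restriction $A$ of $F$ to $\hat z^\perp$ are independent and standard Gaussian. Put $a_i=\sigma(u_i^0)$ and

$$H(z)=\sum_ia_i\,\sigma\big(mu_i^0+\rho(Aw)_i\big).$$

Since $\sigma$ is Lipschitz and $\|z^1\|^2/D\to1$, whp

$$\xi^1\cdot\xi(z)-\|\xi^1\|^2=H(z)-Nr^2+o(N), \tag{14}$$

uniformly for bounded $(m,\rho)$.

The region $\{\alpha_DI>\alpha_{\rm RS}\}$ contributes at most $e^{-N\alpha_{\rm RS}+o(N)}$ to $Y_N$. For $(m,\rho)$ in its compact complement, choose $(t,V)$ maximizing $\Psi$, and use $\min\{1,e^{\lambda x}\}\le e^{tx}$. Apply Lemma 4 with $v_i(x)=ta_i\sigma(mu_i^0+\rho x)$ and $1-q=V/\rho^2$. With the law of large numbers, this gives whp

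$$\frac1N\log\int e^{tH}dw\le G_E+\alpha_DJ(V/\rho^2)+2\eta.$$

Whp $\|A\|\le C\sqrt N$, so $H/N$ is Lipschitz in $(m,\rho)$, uniformly in $w$. A small neighbourhood of $(m,\rho)$ thus contributes at most $e^{-N(\Psi-3\eta)}\le e^{-N(\alpha_{\rm RS}-3\eta)}$. Take a finite cover and apply Lemma 2. ∎

## Appendix B. Lower bound on the noise for HMM patterns

We prove Theorem 1(b) at a fixed stable point, in the notation of Appendix A.2. We first construct a centre by message passing and condition on it, as in Bolthausen et al. (2022). We then count competitors around that centre by planting one of them. Controlling a planted or truncated moment by an interpolation bound follows El Alaoui and Krzakala (2018) and Huang and Sellke (2023).

Fix a small $\eta>0$. The constants $C$ below do not depend on it.

**Step 1: the centre.** Suppose that $\tau>0$. Approximate $Vn$, as a function of $(u^0,y)$ with $y=\tau g$, together with its $y$-derivative in $L^2$, and then rescale. By (5) and (6), we obtain $f\in C_c^\infty(\mathbb R^2)$ with

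$$\mathbb E(f-Vn)^2\le\eta^2,\qquad \delta\,\mathbb Ef^2=\tau^2,\qquad \delta\,\mathbb E(\partial_yf)^2<1.$$

Start from a deterministic $x^0\in\mathbb R^d$ of norm $\tau$ and $f^{-1}=0$, and iterate

$$y^j=Ax^j-f^{j-1},\qquad f_i^j=f(u_i^0,y_i^j),\qquad x^{j+1}=\frac1dA^\top f^j-\frac1d\sum_i\partial_yf(u_i^0,y_i^j)\;x^j.$$

We use state evolution (Bayati and Montanari, 2011, Lemma 1). For fixed $k$, the empirical law of $(u_i^0,y_i^0,\dots,y_i^k)$ converges, with second moments, to that of $u^0$ and an independent centred Gaussian vector $(\mathsf y^0,\dots,\mathsf y^k)$. Its covariances satisfy

$$\mathbb E\,\mathsf y^j\mathsf y^l=\lim x^j\cdot x^l,\qquad \mathbb E\,\mathsf y^{j+1}\mathsf y^{l+1}=\delta\,\mathbb E f(u^0,\mathsf y^j)f(u^0,\mathsf y^l).$$

All variances equal $\tau^2$. The covariance map fixes $\tau^2$ and has Lipschitz constant at most $\delta\,\mathbb E(\partial_yf)^2<1$. Hence $\mathbb E(\mathsf y^k-\mathsf y^{k-1})^2\to0$.

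Fix $k$ large. Put $h_i=mu_i^0+y_i^k$, let $\ell_i,n_i$ be the values of $\ell,n$ at $(a_i,h_i)$, and set $\bar u_i=h_i+Vn_i$. Whp,

$$\|x^k\|=\tau+o(1),\qquad \|mu^0+Ax^k-\bar u\|\le2\eta\sqrt N. \tag{15}$$

Let $\mathcal X=\operatorname{span}(x^0,\dots,x^k)$, and let $\Pi$ be the orthogonal projection onto $\operatorname{span}(f^0,\dots,f^{k-1})$. The iteration reveals only $A|_{\mathcal X}$ and $\Pi A$, and $\Pi A$ vanishes on $\mathcal X^\perp$. Conditionally on this history we may therefore write

$$Aw=(1-\Pi)\tilde Aw\qquad(w\in\mathcal X^\perp),$$

with $\tilde A$ standard Gaussian. If $\tau=0$, then $n=0$ by (5), and we take $x^k=0$, $y^k=0$, $\mathcal X=\{0\}$ and $\Pi=0$.

In Steps 2–4 we condition on a typical history.

**Step 2: the one-site laws.** Let $\gamma_i$ have the law of $(u-\bar u_i)/\sqrt V$ under $\langle\cdot\rangle$ at site $i$. It is centred. Its density $\psi_i$ with respect to the standard Gaussian is given by

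$$\log\psi_i(x)=ta_i\sigma(\bar u_i+\sqrt Vx)-\ell_i-\sqrt Vn_ix-\tfrac12Vn_i^2.$$

This function is $C|a_i|$-Lipschitz, and its derivative has oscillation $t|a_i|\Lambda\sqrt V$.

All one-site expectations below are continuous in $(u_i^0,h_i)$ and bounded by a polynomial in $|u_i^0|$. Their averages over $i$ therefore converge to the corresponding Gaussian expectations. In particular, by (5),

$$\frac1N\sum_i\mathbb E\log\psi_i(\gamma_i)\to\mathcal E:=t\varepsilon-G_E-\frac{\alpha_D\tau^2}{2V}. \tag{16}$$

For $R\in[0,1)$, the variable $\gamma_{i,R}=\sqrt R\,\gamma_i+\sqrt{1-R}\,g$ has density

$$\psi_{i,R}(x)=\mathbb E_{g'}\psi_i(\sqrt R\,x+\sqrt{1-R}\,g')$$

with respect to the standard Gaussian. Let $\mathcal E_i(R)=\mathbb E\log\psi_{i,R}(\gamma_{i,R})$, so that $\mathcal E_i(0)=0$. Integration by parts gives $\mathbb E(\log\psi_i)'(\gamma_i)=\mathbb E\gamma_i=0$. We apply de Bruijn's identity, Pinsker's inequality, and the Gaussian channel bound on the mutual information $\mathrm{MI}$:

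$$\begin{aligned}
\mathcal E_i'(R)&=\tfrac12\mathbb E\Big(\mathbb E\big[(\log\psi_i)'(\gamma_i)\,\big|\,\gamma_{i,R}\big]\Big)^2\\
&\le\frac{t^2a_i^2\Lambda^2V}4\,\mathrm{MI}(\gamma_i;\gamma_{i,R})\le\frac{t^2a_i^2\Lambda^2V}8\,\frac R{1-R}\,\mathbb E\gamma_i^2.
\end{aligned}$$

Since $V\,\mathbb E\gamma_i^2$ is $\operatorname{Var}(u)$ at site $i$, integration gives

$$\limsup_N\frac1N\sum_i\mathcal E_i(R)\le-\frac{\alpha_D\Gamma}2\big[R+\log(1-R)\big]. \tag{17}$$

**Step 3: the planted model.** On the unit sphere of $\mathcal X^\perp$, let

$$Z=\int\prod_i\psi_i((\tilde Aw)_i)\,dw.$$

Under the planted law $\mathbb P^*$, a point $w^*$ is uniform on this sphere, $\tilde Aw^*=(\gamma_i)$ has independent coordinates, and $\tilde A$ is standard Gaussian on the orthogonal complement of $w^*$. This law has density $\prod_i\psi_i((\tilde Aw^*)_i)$ with respect to independent $(\tilde A,w^*)$. We claim that

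$$\mathbb P^*(Z\le e^{\eta N})\to1. \tag{18}$$

Consider the slice $w\cdot w^*=\pm R$, whose weight is $\exp\big(\frac{\alpha_DN}2\log(1-R^2)+o(N)\big)$. Conditionally on $(\gamma_i)$, apply Lemma 4 on this slice with

$$v_i(x)=\log\psi_i\big(\pm R\gamma_i+\sqrt{1-R^2}\,x\big),\qquad q=\frac R{1+R}.$$

The site terms are independent, and their means are $\mathbb E\log\psi_{i,R}(\pm\gamma_{i,R})\le\mathcal E_i(R)$. For the minus sign, this inequality is the nonnegativity of relative entropy. Their average concentrates by Chebyshev's inequality. Moreover,

$$\tfrac12\log(1-R^2)+J(1-q)=\tfrac12\big[R+\log(1-R)\big].$$

By (17), the exponential rate contributed by the slice is at most

$$\frac{\alpha_D}2(1-\Gamma)\big[R+\log(1-R)\big]\le0.$$

Under $\mathbb P^*$, whp $\|\tilde A\|\le C\sqrt N$, and $N^{-1}\sum_i\log\psi_i((\tilde Aw)_i)$ is bounded and $C$-Lipschitz in $w$. Small caps around $\pm w^*$ are therefore negligible, and finitely many slices control the rest. This proves (18).

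**Step 4: removing the planting.** Call $w$ *good* if $x=\tilde Aw$ satisfies

$$\|\Pi x\|\le\eta\sqrt N,\qquad \sum_i\log\psi_i(x_i)\le N(\mathcal E+\eta),\qquad \sum_ia_i\sigma(\bar u_i+\sqrt Vx_i)\ge N(\varepsilon-\eta).$$

The planted point is good whp. The first condition holds because the $\gamma_i$ are independent and centred, so that $\mathbb E\|\Pi\gamma\|^2\le k\max_i\mathbb E\gamma_i^2=o(N)$. The other two follow from (16), the definition of $\varepsilon$, and Chebyshev's inequality.

Let $Z'\le Z$ be the integral restricted to good points. For large $N$, (18) gives

$$\mathbb E\big[Z'\mathbf 1\{Z\le e^{\eta N}\}\big]=\mathbb P^*(w^*\text{ good},\ Z\le e^{\eta N})\ge\tfrac34.$$

Hence $\mathbb P(Z'\ge\frac12)\ge\frac14e^{-\eta N}$. On this event the good points have measure at least $\frac12e^{-N(\mathcal E+\eta)}$.

**Step 5: concentration.** We now average over the history and condition only on a typical $(u_i^0)$. We discard the event $\|A\|>C\sqrt N$, which has probability at most $e^{-N}$.

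Consider the latent vectors $z=\sqrt D(x+bw)$ where $w$ is good, $|b-\sqrt V|\le\eta$, and $x\in\mathbb R\hat z\oplus\mathcal X$ is within $\eta$ of $m\hat z+x^k$. They lie in a ball $\|z\|^2\le C_0D$. By (15) they satisfy $H(z)\ge N(\varepsilon-C\eta)$. For Gaussian $z$, the variables $x,b,w$ are independent. So, with probability at least $e^{-2\eta N}$, these vectors have Gaussian measure at least

$$\exp N\Big(-\frac{\alpha_D}2\big(m^2+\tau^2+V-1-\log V\big)-\mathcal E-C\eta\Big)=\exp N\big(\alpha_DS+G_E-t\varepsilon-C\eta\big).$$

By the second equation in (5), on this event

$$\tilde Y:=\mathbb E_z\Big[\mathbf 1\{\|z\|^2\le C_0D\}\min\big\{1,e^{\lambda(H(z)-Nr^2)}\big\}\Big]\ge e^{-N(\Psi+C\eta)}.$$

The function $\log\tilde Y$ is $C\sqrt N$-Lipschitz in $A$ for the Frobenius norm. Gaussian concentration therefore turns this bound, which holds with probability at least $e^{-2\eta N}$, into

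$$\tilde Y\ge e^{-N(\Psi+C\sqrt\eta)}\quad\text{whp}.$$

By (14), $Y_N\ge e^{-o(N)}\tilde Y$ whp. Since $\eta$ is arbitrary, Lemma 2 completes the proof of Theorem 1(b). ∎
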